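# Online Sparse Identification without Linear Regret: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the streaming $\ell_0$-penalized regression problem behind online weak-form identification of PDEs. Messenger, Dall'Anese and Bortz proved that online hard thresholding has dynamic regret at most $C_1+C_2T$, where $C_2$ stays positive even when the system never changes. We find the optimal order of this persistent cost for their iteration. We then remove it by changing the thresholding rule, still using one gradient per snapshot. Under the original hypotheses, the regret of the new iteration is controlled by the squared path length of the global minimizers and by their small nonzero coefficients. Suppose the columns have norm at most one and the nonzero coefficients exceed $\lambda/\sigma_{\min}^2$ by a fixed factor. Then the regret is $O(1+\sum_t d_t^2)$, where $d_t$ is the step of the minimizer, whatever the condition number. The level $\lambda/\sigma_{\min}^2$ is sharp, including its constant. Below it, no deterministic one-gradient method has a dimension-free bound, and under a standard complexity assumption every polynomial-time method has linear regret over polynomially long horizons.

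**Key words.** Online optimization, sparse regression, dynamic regret, firm thresholding, computational lower bounds.

## 1. Context and Motivations

Sparse regression over a library of candidate terms is a standard way to learn governing equations from data [6]. Its weak-form version, WSINDy [18], avoids differentiating noisy measurements. Messenger, Dall'Anese and Bortz [19] adapted WSINDy to streaming data by taking one hard-thresholded gradient step per snapshot. Their main theorem shows that the regret against the global minimizers of the $\ell_0$-penalized costs grows at most linearly. In their experiments the method often does better: it finds the correct support and afterwards pays only for the motion of the coefficients.

For convex costs, regret bounds in terms of the motion of the minimizers are well established [28, 20, 26]. They extend to convex sparsity penalties [10, 9] (see [2] for a recent survey). Recent nonconvex results treat hard thresholding under statistical models [23, 27], or measure regret by stationarity [14]. Tracking errors for adaptive filters with the minimax concave penalty (MCP) are studied in [16]. We know of no improvement of the bound in [19] for arbitrary streams, with the global $\ell_0$ minimizers as comparators.

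In the batch setting, MCP [24] and its proximal map, firm thresholding [12], leave large coefficients unbiased. The associated iteration converges when the data term compensates for the concavity [3]. Error bounds that count only weak coefficients appear in [25]. Closest to our threshold, Carlsson, Gerosa and Olsson [7] use the ratio of the penalty level to a squared restricted singular value in sufficient conditions for global optimality. Hardness of sparse regression is known in several forms [8, 11], including a condition-number barrier under the Small-Set Expansion Hypothesis [17]. These results do not locate the coefficient size at which hardness begins.

We determine that size for the online problem. Section 3 sharpens the theorem of [19] and shows that hard thresholding cannot avoid linear regret. Section 4 proves our main bound, for an iteration built from firm thresholding. Section 5 shows that the threshold in this bound is exact.

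### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $x_S$ for the restriction of $x$ to $S$. The all-ones vector is $\mathbf 1$ and the $i$th coordinate vector is $\mathbf 1_i$. We set $a_+=\max\{a,0\}$, and $[\mathcal E]$ is the indicator of a statement $\mathcal E$. The hard thresholding map $H_\tau$ sets entries of magnitude less than $\tau$ to zero.

## 2. Problem Formulation

At time $t=0,1,\dots$ the stored snapshots produce a linear system $(G_t,b_t)$ with $n$ columns, one per library term. Nothing else about its origin is used. Define
$$
g_t(w)=\tfrac12\|G_tw-b_t\|^2,\qquad F_t(w)=g_t(w)+\tfrac12\lambda_t^2\|w\|_0 .
$$
Let $w_t^\star$ be any global minimizer of $F_t$, with support $S_t$ of size $s_t$. An online method computes $\widehat w_t$ from the systems before time $t$. Its dynamic regret and the squared path length of the minimizers are
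$$
\mathrm{Reg}(T)=\sum_{t=0}^T\big(F_t(\widehat w_t)-F_t(w_t^\star)\big),\qquad
P_T=\sum_{t=0}^{T-1}d_t^2,\quad d_t=\|w_{t+1}^\star-w_t^\star\|.
$$
Throughout, for constants $\lambda>0$ and $0<\mu\le1\le L$, we assume
$$
0<\lambda_t\le\lambda,\qquad \mu I\preceq G_t^TG_t\preceq LI,\qquad \text{the columns of $G_t$ have norm at most }1. \tag{A}
$$
The first two conditions are those of [19], with $\mu=\overline\sigma_{\min}^2$ and $L=\overline\sigma_{\max}^2$. The third is a choice of units. Dividing every $(G_t,b_t,\lambda_t)$ by the supremum of the column norms enforces it and preserves the minimizers. All upper bounds below hold for each individual stream, so $\lambda_t$ may be chosen adaptively.

> **Problem:** Using one gradient per snapshot, bound $\mathrm{Reg}(T)$ by the initial error and $P_T$ alone. Determine how large the nonzero entries of $w_t^\star$ must be for this to be possible.

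## 3. Online WSINDy with Hard Thresholding

Fix a step size $0<\alpha\le1/L$. With constant step size, the iteration analyzed in the proof of [19, Theorem 1] is
$$
\widehat w_{t+1}=H_{\alpha\lambda_t}\big(\widehat w_t-\alpha\nabla g_t(\widehat w_t)\big). \tag{3.1}
$$
That theorem also assumes unique nonzero minimizers and $d_t\le\overline d$. It gives $\mathrm{Reg}(T)\le C_1+C_2T$ with
$$
C_2\asymp \frac{L}{\mu^2}\Big(\frac{\overline d^{\,2}}{\alpha^2}+\lambda^2n\Big).
$$

We use three elementary lemmas, proved in Appendix A. Put $r_t=\nabla g_t(w_t^\star)$. The first lemma contains the usual necessary conditions for optimality [4, 19].

**Lemma 3.1.** *For every $e\in\mathbb R^n$, with $j=\|e_{S_t^c}\|_0$,*
$$
F_t(w_t^\star+e)-F_t(w_t^\star)\le\tfrac12\|G_te\|^2+\langle r_t,e\rangle+\tfrac12\lambda^2j,
\qquad |\langle r_t,e\rangle|\le\lambda\sqrt j\,\|G_te\|.
$$
*In particular, $r_t$ vanishes on $S_t$ and $\|r_t\|_\infty\le\lambda$.*

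For the next two lemmas, consider any sequence $x_t$. Define $p_t$, $e_t$ and $e_t^+$ by
$$
x_{t+1}=x_t-\alpha(\nabla g_t(x_t)+p_t),\qquad e_t=x_t-w_t^\star,\qquad e_t^+=x_{t+1}-w_t^\star. \tag{3.2}
$$

**Lemma 3.2.** *At every step,*
$$
\|e_t^+\|^2\le\|e_t\|^2-\alpha\|G_te_t\|^2-\alpha\|G_te_t^+\|^2-2\alpha\langle r_t+p_t,e_t^+\rangle .
$$

**Lemma 3.3.** *Let $\omega,\theta\in(0,1]$. Suppose $\omega\|e_t^+\|^2\le\omega\|e_t\|^2-a_t+c_t$ and $a_t\ge\theta\|e_t\|^2$ for all $t$. Then*
$$
\sum_{t=0}^Ta_t\le2\|e_0\|^2+\frac4\theta P_T+2\sum_{t=0}^Tc_t .
$$

These already improve the bound for (3.1) by a factor of order $L/\mu$ or more.

**Proposition 3.4.** *Under (A), iteration (3.1) satisfies*
$$
\mathrm{Reg}(T)\le\frac{2\|\widehat w_0-w_0^\star\|^2}{\alpha}+\frac{4P_T}{\alpha^2\mu}+5\lambda^2\sum_{t=0}^T\Big(n-s_t+\frac{s_t}\mu\Big).
$$

*Proof.* Take $x_t=\widehat w_t$ and $N_t=n-s_t+s_t/\mu$. We have $\|p_t\|_\infty\le\lambda$, and $p_t$ vanishes on the support of $x_{t+1}$. Hence only indices in $S_t$ contribute to $\langle p_t,e_t^+\rangle$. With Lemma 3.1 this gives
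$$
|\langle r_t+p_t,e_t^+\rangle|\le\lambda\big(\sqrt{n-s_t}+\sqrt{s_t/\mu}\big)\|G_te_t^+\|\le\tfrac12\|G_te_t^+\|^2+\lambda^2N_t .
$$
By Lemma 3.2, Lemma 3.3 applies with $\omega=1$, $\theta=\alpha\mu$, $a_t=\alpha\|G_te_t\|^2$ and $c_t=2\alpha\lambda^2N_t$. By Lemma 3.1, the regret at time $t$ is at most $\|G_te_t\|^2+\lambda^2N_t$. Summing finishes the proof. ∎

**Remark 3.5 (the linear term is necessary).** Let $\mu\le1/8$ and $\lambda_t=\lambda$. Consider a constant two-column block with
$$
G^TG=\begin{pmatrix}1&\mu-1\\ \mu-1&1\end{pmatrix},\qquad b=G\binom aa .
$$
The least costs with zero, one and two active terms are $\mu a^2$, $\frac12\mu(2-\mu)a^2+\frac12\lambda^2$ and $\lambda^2$.

- For $a=2\lambda$ the minimizer is $0$. The least squares solution $(a,a)$ is a fixed point of (3.1) with excess cost at least $\lambda^2/2$.
- For $a=\lambda/(2\mu)$ the minimizer is $(a,a)$. The point $0$ is a fixed point with excess cost at least $\lambda^2/(8\mu)$.

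Direct sums of these blocks give regret at least $\frac{\lambda^2}{16}(n-s+s/\mu)$ per step, for even $n$ and $s$. So the last term of Proposition 3.4 has the optimal order.

Next take blocks of the first kind, plus one orthogonal column with an arbitrarily large coefficient. From the least squares initialization of [19], the regret is at least $\lambda^2(n-1)(T+1)/4$. Thus large coefficients do not rescue hard thresholding.

## 4. Online WSINDy with Firm Thresholding

Choose a level $\beta>\lambda/\mu$ and set
$$
\varepsilon=1-\frac{\lambda}{\mu\beta},\qquad \nu=\Big(1-\frac\varepsilon2\Big)\mu,\qquad \tau=\frac{\lambda}{2\sqrt L}.
$$
Let $\Phi$ be the firm thresholding map [12], applied entrywise:
$$
\Phi(z)=\begin{cases}0,&|z|\le\alpha\nu\beta,\\[2pt]
\operatorname{sgn}(z)\dfrac{|z|-\alpha\nu\beta}{1-\alpha\nu},&\alpha\nu\beta<|z|<\beta,\\[6pt]
z,&|z|\ge\beta.\end{cases}
$$
From any $x_0$, the algorithm is
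$$
\widehat w_t=H_\tau(x_t),\qquad x_{t+1}=\Phi\big(x_t-\alpha\nabla g_t(x_t)\big). \tag{4.1}
$$
Hard thresholding now acts only on the reported model. The internal state is shrunk continuously, which lets it discard spurious terms.

**Remark 4.1.** Like (3.1), a step of (4.1) costs one gradient and $O(n)$ further operations. It requires the bounds $\mu$, $L$ and $\lambda$, but not $\lambda_t$, $s_t$, $d_t$ or $T$.

### 4.1. Regret and Fixed Point Analysis

We measure how far the nonzero coefficients fall short of $\beta$ by
$$
\Delta_t^2=\sum_{i\in S_t}\big(\beta-|w^\star_{t,i}|\big)_+^2 .
$$
Inactive library terms do not contribute to $\Delta_t$. The following lemma uses the notation (3.2) and is proved in Appendix A.

**Lemma 4.2.** *Under (A), iteration (4.1) satisfies*

1. $-\langle r_t+p_t,e_t^+\rangle\le\nu\|e_t^+\|^2+\nu\Delta_t\|e_t^+\|-\frac12\varepsilon\mu\beta\,\|(x_{t+1})_{S_t^c}\|_1$;
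2. $F_t(\widehat w_t)-F_t(w_t^\star)\le3\|G_te_t\|^2+2\mu\Delta_t^2+\min\big\{2\sqrt L\,\lambda\|(x_t)_{S_t^c}\|_1,\ 4L\|e_t\|^2\big\}$.

**Theorem 1.** *Assume (A), $0<\alpha\le1/L$ and $\beta>\lambda/\mu$. For every $T$, iteration (4.1) satisfies*
$$
\mathrm{Reg}(T)\le\frac{96\sqrt L}{\varepsilon^2}\left(\frac{\|x_0-w_0^\star\|^2}{\alpha}+\frac{P_T}{\alpha^2\mu}+\mu\sum_{t=0}^T\Delta_t^2\right).
$$
*In particular, if all nonzero entries of every $w_t^\star$ have magnitude at least $\beta$, then*
$$
\mathrm{Reg}(T)\le C\big(\|x_0-w_0^\star\|^2+P_T\big),
$$
*with $C$ independent of $n$ and $T$. The supports $S_t$ may change arbitrarily.*

*Proof.* Insert Lemma 4.2(1) into Lemma 3.2. Then use $\|G_te_t^+\|^2\ge\mu\|e_t^+\|^2$ together with
$$
2\nu\Delta_t\|e_t^+\|\le\frac{\varepsilon\mu}2\|e_t^+\|^2+\frac{2\mu}\varepsilon\Delta_t^2,\qquad
\|G_te_t\|^2\ge\nu\|e_t\|^2+\frac\varepsilon2\|G_te_t\|^2 .
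$$
Since $2\nu-\mu+\varepsilon\mu/2=\nu$, we obtain, with $\omega=1-\alpha\nu\in(0,1)$,
$$
\omega\|e_t^+\|^2\le\omega\|e_t\|^2-\frac{\alpha\varepsilon}2\Big(\|G_te_t\|^2+2\mu\beta\|(x_{t+1})_{S_t^c}\|_1\Big)+\frac{2\alpha\mu}\varepsilon\Delta_t^2 . \tag{4.2}
$$
Lemma 3.3 with $\theta=\alpha\varepsilon\mu/2$ now gives
$$
\sum_{t=0}^T\Big(\|G_te_t\|^2+2\mu\beta\|(x_{t+1})_{S_t^c}\|_1\Big)\le
Q:=\frac{4\|e_0\|^2}{\alpha\varepsilon}+\frac{16P_T}{\alpha^2\varepsilon^2\mu}+\frac{8\mu}{\varepsilon^2}\sum_{t=0}^T\Delta_t^2 . \tag{4.3}
$$

This controls $x_{t+1}$ outside $S_t$, whereas the regret involves $x_{t+1}$ outside $S_{t+1}$. For $i\in S_t\setminus S_{t+1}$ we have $x_{t+1,i}=e_{t+1,i}$ and
$$
\beta\le|w^\star_{t,i}-w^\star_{t+1,i}|+(\beta-|w^\star_{t,i}|)_+ .
$$
Using $\lambda\le\mu\beta$ and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
2\lambda\|(x_{t+1})_{S_{t+1}^c}\|_1
&\le2\mu\beta\|(x_{t+1})_{S_t^c}\|_1+2\mu(d_t+\Delta_t)\|e_{t+1}\|\\
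&\le2\mu\beta\|(x_{t+1})_{S_t^c}\|_1+\|G_{t+1}e_{t+1}\|^2+2\mu(d_t^2+\Delta_t^2).
\end{aligned}
$$
By (4.3) and $\alpha\mu\le1$, the sum of the right side over $t<T$ is at most $5Q/4$.

Finally, sum Lemma 4.2(2). Use the second entry of the minimum at $t=0$ and the first entry afterwards. This yields
$$
\mathrm{Reg}(T)\le3Q+\Big(4L\|e_0\|^2+2\mu\sum_{t=0}^T\Delta_t^2\Big)+\tfrac54\sqrt L\,Q\le6\sqrt L\,Q,
$$
because the term in parentheses is at most $Q$. The stated bound follows. ∎

For comparison, take $\beta=2\lambda/\mu$ and let $k_t\le s_t$ count the nonzero entries of $w_t^\star$ of magnitude below $\beta$. Apart from the initial error and absolute constants, the bounds charge the following amounts per step.

| Bound | Charge at time $t$ |
|---|---|
| Iteration (3.1), [19, Theorem 1] | $L\mu^{-2}\,(\overline d^{\,2}/\alpha^2+\lambda^2n)$ |
| Iteration (3.1), Proposition 3.4 | $\mu^{-1}(d_t^2/\alpha^2+\lambda^2s_t)+\lambda^2(n-s_t)$ |
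| Iteration (4.1), Theorem 1 | $\sqrt L\,\mu^{-1}(d_t^2/\alpha^2+\lambda^2k_t)$ |

Theorem 1 therefore improves the growth rate in [19] with no assumption on the coefficients. It gives sublinear regret whenever $P_T$ and $\sum_{t\le T}k_t$ are $o(T)$.

**Remark 4.3 (fixed points and supports).** If $\Delta_t=0$, then (4.2) gives $\|e_t^+\|\le(1-\alpha\varepsilon\mu/4)\|e_t\|$ for every $x_t$. So $w_t^\star$ is the only fixed point of step $t$. If this holds for all $t$ and $d_t\le\overline d$, then
$$
\|e_t\|\le(1-\alpha\varepsilon\mu/4)^t\|e_0\|+\frac{4\overline d}{\alpha\varepsilon\mu}.
$$
Since $\tau\le\beta/2$, the support of $\widehat w_t$ equals $S_t$ whenever $\|e_t\|<\tau$. For $\overline d<\alpha\varepsilon\mu\tau/4$, the support is thus exact after finitely many steps.

**Remark 4.4 (the path length is necessary).** Take $n=1$ and $G_t=1$. Let $b_t=w_t^\star$ be a symmetric random walk with steps $\pm d$, started far from zero. Every online method then has expected regret at least $P_T/2$.

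## 5. Sharpness of the Threshold

With unlimited computation there is no threshold. For constant $\lambda_t=\lambda$, the nonzero entries of $w_t^\star$ have magnitude at least $\lambda$, since otherwise deleting one would lower $F_t$. By Lemma 3.1, the choice $\widehat w_{t+1}=w_t^\star$ then costs at most $\frac12(L+3)d_t^2$. We show that for efficient methods the threshold is exactly $\lambda/\mu$.

Rescale so that $\lambda=1$, and fix $0<\mu<1$ and $0<\beta<1/\mu$. Call a stream *admissible* if it satisfies (A) with $\lambda_t=1$, and all $F_t$ have the same unique minimizer $w^\star$, whose $s\ge1$ nonzero entries lie in $[\beta,1/\mu)$. Such streams have $P_T=0$ and meet all the assumptions that [19] makes on the data.

**Theorem 2.** *There is $c=c(\mu,\beta)>0$ with the following properties.*

**(a)** *Consider any deterministic method whose only access to system $t$ is the value of $\nabla g_t$ at one point of its choice. Whenever $T+1\le cn$, some admissible stream with $L=1$ and $s=1$ forces $\mathrm{Reg}(T)\ge c(T+1)$.*

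**(b)** *Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(N^{O(\log N)})$. Consider any randomized method with full access to the data, whose time per step is polynomial in $t$ and the bit length of the data. For every polynomial horizon $T=T(n)$, infinitely many constant, rational, admissible streams with $L=n$ force*
$$
\mathbb E\,\mathrm{Reg}(T)\ge c\,s\,(T+1).
$$

Here RTIME denotes randomized time with one-sided error. If the entries lay instead in a fixed compact interval above $1/\mu$, Theorem 1 with $x_0=0$ and $\alpha=1/L$ would give regret $O(1)$ in (a) and $O(n^{3/2}s)$ in (b), for all $T$.

Increasing $\mu$ or $\beta$ shrinks the admissible class. We may therefore assume that $\sqrt\mu$ and $\beta$ are rational and
$$
\mu\beta<1<\mu\beta^2. \tag{5.1}
$$

### 5.1. One-gradient methods

*Proof of Theorem 2(a).* We use a resisting oracle, in the manner of [21]. Choose $\mu'\in(\mu,1/\beta)$. Then choose $\eta\in(0,1)$ so small that
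$$
\mu'-3\eta\ge\mu,\qquad \beta^2(\mu'+\eta)^2<1-3\eta .
$$
Run the method, answering each query $q_t$ with $q_t-\mu'\beta\mathbf 1$.

Say that time $t$ *excludes* the index $i$ if $|q_{t,i}|>\eta\|(q_t)_{\{i\}^c}\|$, or if $\widehat w_t$ has support $\{i\}$. Each time excludes fewer than $2+\eta^{-2}$ indices. If $(T+1)(2+\eta^{-2})\le n$, some index $i$ is never excluded.

For this $i$ and each $t$, there is $z_t$ with $z_{t,i}=0$ and $\|z_t\|\le\eta$ such that $y_t=\mathbf 1_i+z_t$ is orthogonal to $q_t$. Put
$$
A_t=I-(1-\mu')y_ty_t^T,\qquad G_t=A_t^{1/2},\qquad b_t=\mu'\beta A_t^{-1/2}\mathbf 1 .
$$
These systems produce exactly the answers given. They satisfy (A) with $L=1$, because
$$
I\succeq A_t\succeq(1-3\eta)I-(1-\mu')\mathbf 1_i\mathbf 1_i^T\succeq\mu I .
$$

At $w^\star=\beta\mathbf 1_i$, the gradient has $i$th entry zero. Its other entries have magnitude at most $\beta(\mu'+\eta)$. Hence
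$$
F_t(w)-F_t(w^\star)\ge\frac{\mu(w_i-\beta)^2-[w_i=0]}2+\sum_{j\ne i,\ w_j\ne0}\Big(\frac{1-3\eta}2w_j^2-\beta(\mu'+\eta)|w_j|+\frac12\Big).
$$
Each term of the sum is at least a positive constant. The first term is positive unless $w_i=\beta$, and it equals $(\mu\beta^2-1)/2$ when $w_i=0$. So $w^\star$ is the unique minimizer, and every vector whose support is not $\{i\}$ has excess cost at least a positive constant. This applies to every $\widehat w_t$. ∎

### 5.2. Polynomial-time methods

The difficulty in (b) is that the exact global minimizer must have only large nonzero entries. A gap between satisfiable and unsatisfiable instances does not ensure this. We need a planted solution that beats every perturbation of itself, however small. The next lemma provides the required estimate and is proved in Appendix B.

**Lemma 5.1.** *Fix $\eta,\delta\in(0,1)$. From a 3-CNF formula of size $N$ one can compute, in time $N^{O(\log N)}$, a finite set $V$, finite label sets $\Sigma_v$ for $v\in V$, and integer linear equations in real unknowns $m=(m_v(f))_{v\in V,f\in\Sigma_v}$. The equations include $\sum_fm_v(f)=1$ for every $v$. Let $\mathcal H$ be their solution set.*

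*If the formula has exactly one satisfying assignment, there are labels $f_v^\star\in\Sigma_v$ with the properties below. Put $\ell_v(m)=\sum_{f\ne f_v^\star}|m_v(f)|$ and $\ell(m)=\sum_v\ell_v(m)$. Call $v$ $\eta$-heavy if $|m_v(f)|\ge\eta$ for some $f\ne f_v^\star$.*

1. *The vector $m^\star_v(f)=[f=f_v^\star]$ belongs to $\mathcal H$.*
2. *For every $m\in\mathcal H$, at most $\delta\,\ell(m)$ elements of $V$ are $\eta$-heavy.*
3. *Given labels that agree with $f_v^\star$ on at least $19/20$ of $V$, the satisfying assignment can be computed in time $N^{O(\log N)}$.*

*Proof of Theorem 2(b).* Choose $\sigma\in(\mu\beta,1)$ with $\sqrt{\sigma^2-\mu}$ rational. By (5.1), $\sigma^2>\mu$ and $\sigma\beta>1$. Set
$$
\eta=\frac{\sigma-\mu\beta}{2\beta},\qquad c_1=\frac{\mu\beta^2-1}2,\qquad c_0=\frac12\min\Big\{\frac{c_1}2,\,1,\,\beta^2\eta\Big\},\qquad C=\mu\beta^2+\frac{(\mu\beta^2)^2}{2c_1}.
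$$
Apply Lemma 5.1 with this $\eta$ and $\delta=c_0/(2C)$ to a uniquely satisfiable formula. Let $n_0$ be the number of pairs $(v,f)$.

**Step 1: the system.** Replace each pair by a block of $R$ unknowns, so that $n=n_0R$. Let $\overline w\in\mathbb R^{n_0}$ be the vector of block means, and define
$$
g(w)=\frac\mu2\|w-\beta\mathbf 1\|^2+\frac{\sigma^2-\mu}2\sum_{i=1}^{n_0}\sum_{j=1}^R(w_{ij}-\overline w_i)^2+\frac{RK}2\operatorname{dist}(\overline w,\beta\mathcal H)^2 .
$$
(A ridge term centered at a constant vector is also used in [17].) Here $K$ and $R$ are perfect squares of order $n_0^2$, chosen so that
$$
\frac{K\beta^2\eta^2}{2n_0}\ge\Big(\frac{\mu\beta^2}2+c_0\Big)n_0,\qquad R\ge\frac K{1-\sigma^2}.
$$
The orthogonal projection onto $\mathcal H$ is a rational affine map, computable in time polynomial in the size of the equations. So $g(w)=\frac12\|Gw-b\|^2$ for rational $G,b$ computable in time $N^{O(\log N)}$. The Hessian is at least $\mu I$, and its diagonal entries are at most $\sigma^2+K/R\le1$. Thus (A) holds with $L=n$. Let $F=g+\frac12\|\cdot\|_0$.

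**Step 2: reduction to block means.** Define
$$
h(x)=\tfrac12-\tfrac12(1-\sigma|x|)_+^2,\qquad \psi(x)=\tfrac\mu2(x-\beta)^2+h(x).
$$
We have $h(x)\le\frac12[x\ne0]$. The function $\frac12\sigma^2x^2+h(x)$ is convex: it equals $\sigma|x|$ for $|x|\le1/\sigma$ and $\frac12(\sigma^2x^2+1)$ otherwise.

Leaving out the distance term, block $i$ contributes to $F/R$ the amount
$$
\frac\mu2(\overline w_i-\beta)^2-\frac{\sigma^2}2\overline w_i^{\,2}+\frac1R\sum_j\Big(\frac{\sigma^2}2w_{ij}^2+\frac12[w_{ij}\ne0]\Big).
$$
By Jensen's inequality this is at least $\psi(\overline w_i)$. When $\overline w_i\in\{0,\beta\}$, equality holds exactly for the constant block; for $\overline w_i=\beta$ this uses $\beta>1/\sigma$. With $m=\overline w/\beta$ we get
$$
\frac{F(w)}R\ge E(m):=\sum_{v,f}\psi(\beta m_v(f))+\frac{K\beta^2}2\operatorname{dist}(m,\mathcal H)^2 .
$$
Let $w^\star$ have constant blocks with means $\beta m^\star$. Among vectors with these means, it alone attains equality.

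**Step 3: the contribution of one $v$.** We use three scalar inequalities:
$$
\begin{aligned}
\psi(\beta x)-\psi(\beta)&\ge c_1(x-1)^2 &&(x\in\mathbb R),\\
\psi(\beta x)-\psi(0)&\ge|x|-\mu\beta^2x &&(x\in\mathbb R),\\
\psi(\beta x)-\psi(0)&\ge\beta^2\eta|x| &&(|x|\le2\eta).
\end{aligned}
$$
The first two follow from $(1-\sigma\beta|x|)_+\le(1-|x|)_+$ and $\mu\beta^2>1$. The third follows from $h(\beta x)\ge\sigma\beta|x|-\frac12\beta^2x^2$ and $\sigma-\mu\beta=2\beta\eta$.

Put $a_v=m_v(f_v^\star)-1$ and $E_v=\sum_f\big(\psi(\beta m_v(f))-\psi(\beta m^\star_v(f))\big)$. Suppose that $|\sum_fm_v(f)-1|\le1$. The first two inequalities give
$$
E_v\ge c_1a_v^2+\ell_v-\mu\beta^2(1+|a_v|)\ge\tfrac12c_1a_v^2+\ell_v-C .
$$
If $v$ is not $2\eta$-heavy, the first and third give $E_v\ge c_1a_v^2+\beta^2\eta\,\ell_v$. In both cases,
$$
E_v\ge2c_0(a_v^2+\ell_v)-C\,[v\text{ is $2\eta$-heavy}]. \tag{5.2}
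$$

**Step 4: global optimality.** Suppose first that $\operatorname{dist}(m,\mathcal H)\le\eta/\sqrt{n_0}$. The nearest point $m'\in\mathcal H$ has $\|m-m'\|_1\le\eta$, so (5.2) applies to every $v$. Any $v$ that is $2\eta$-heavy for $m$ is $\eta$-heavy for $m'$. If one exists, then $\ell(m)\ge\eta$, and hence $\ell(m')\le2\ell(m)$. By Lemma 5.1(2), there are at most $2\delta\ell(m)$ such $v$. Summing (5.2) gives
$$
E(m)-E(m^\star)\ge c_0\sum_v(a_v^2+\ell_v).
$$

Suppose instead that $\operatorname{dist}(m,\mathcal H)>\eta/\sqrt{n_0}$. We have $\psi\ge0$ and $E(m^\star)\le n_0\mu\beta^2/2$. The choice of $K$ then gives $E(m)-E(m^\star)\ge c_0|V|$.

Therefore, for all $w$,
$$
F(w)-F(w^\star)\ge c_0R\min\Big\{|V|,\ \sum_v(a_v^2+\ell_v)\Big\}. \tag{5.3}
$$
Together with Step 2, this shows that $w^\star$ is the unique minimizer. It has $s=R|V|$ nonzero entries, all equal to $\beta$. The constant stream $(G,b)$ is admissible.

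**Step 5: decoding.** Given $w$, choose for each $v$ a label maximizing $m_v(f)$. A wrong choice forces $a_v^2+\ell_v\ge1/4$. If $F(w)-F(w^\star)\le c_0s/80$, then by (5.3) at most $|V|/20$ choices are wrong. Lemma 5.1(3) then recovers the satisfying assignment.

Let $c\le c_0/160$. Suppose a method has expected regret below $cs(T+1)$ on all but finitely many of these streams. By Markov's inequality, with probability at least $1/2$ one of its outputs has excess cost at most $c_0s/80$. Decoding and checking every output therefore finds the assignment of any sufficiently large uniquely satisfiable formula in time $N^{O(\log N)}$. On arbitrary formulas, impose the same time limit and accept only when a satisfying assignment has been verified.

Valiant and Vazirani [22] give a randomized polynomial-time map that preserves unsatisfiability and sends satisfiable formulas to uniquely satisfiable ones with inverse polynomial probability. The usual conversion to 3-CNF preserves the number of solutions. Composing and repeating places NP in $\mathrm{RTIME}(N^{O(\log N)})$, contrary to assumption. ∎

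## 6. Conclusions

The linear term in the regret bound of [19] is unavoidable for hard thresholding, and Proposition 3.4 gives its optimal order. Firm thresholding, at the same cost per snapshot, reduces it to a charge on the small nonzero coefficients. That charge vanishes once the coefficients clear $\lambda/\overline\sigma_{\min}^2$ by a fixed factor. Theorem 2 shows that this level cannot be lowered.

We have not settled the boundary case $\beta=\lambda/\mu$, and we do not claim that the dependence of Theorem 1 on $L$, $\mu$ and $\varepsilon$ is optimal. Theorem 2(b) lets $L$ grow with $n$, and it is open whether it holds for bounded $L$. The behavior of (4.1) on PDE data, where $\mu$ must be estimated and may be small, remains to be tested.

## Appendix A. Proofs of Lemmas 3.1–3.3 and 4.2

We omit the index $t$ where possible.

*Proof of Lemma 3.1.* Expand $g$ about $w^\star$ and use $\|w^\star+e\|_0\le\|w^\star\|_0+j$. This gives the first inequality. Applying it to $\theta e$ shows that
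$$
\tfrac12\theta^2\|Ge\|^2+\theta\langle r,e\rangle+\tfrac12\lambda^2j\ge0\qquad\text{for all real }\theta .
$$
The discriminant is therefore nonpositive, which is the second inequality. Taking $e=\mathbf 1_i$ gives the last claims. ∎

*Proof of Lemma 3.2.* Let $B=I-\alpha G^TG\succeq0$. Then $e^++\alpha(r+p)=Be$. Take the inner product with $2e^+$ and use $2\langle Be,e^+\rangle\le\langle Be,e\rangle+\langle Be^+,e^+\rangle$. ∎

*Proof of Lemma 3.3.* Since $\|e_{t+1}\|\le\|e_t^+\|+d_t$, convexity of the square gives
$$
(1-\theta/2)\|e_{t+1}\|^2\le\|e_t^+\|^2+2d_t^2/\theta .
$$
Let $W_t=\omega(1-\theta/2)\|e_t\|^2$. The hypotheses give $0\le\omega\|e_t^+\|^2\le W_t-a_t/2+c_t$. Hence
$$
W_{t+1}\le W_t-a_t/2+c_t+2d_t^2/\theta\quad(t<T),\qquad 0\le W_T-a_T/2+c_T .
$$
Add these inequalities and use $W_0\le\|e_0\|^2$. ∎

*Proof of Lemma 4.2.* (1) Write $x^+=x_{t+1}$. The definition of $\Phi$ gives
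$$
|p_i|\le\nu(\beta-|x_i^+|)_+,\qquad p_ix_i^+=\nu(\beta-|x_i^+|)_+|x_i^+| .
$$
For $i\notin S$ we have $e_i^+=x_i^+$ and $|r_i|\le\lambda$. Therefore
$$
(r_i+p_i)e_i^+\ge(\nu\beta-\lambda)|x_i^+|-\nu(e_i^+)^2,\qquad\text{where }\nu\beta-\lambda=\tfrac12\varepsilon\mu\beta .
$$
For $i\in S$ we have $r_i=0$ and $|p_i|\le\nu|e_i^+|+\nu(\beta-|w_i^\star|)_+$. Sum over $i$ and apply the Cauchy–Schwarz inequality.

(2) Let $y=x-\widehat w$ be the part of $x$ removed by $H_\tau$. By Lemma 3.1,
$$
F(\widehat w)-F(w^\star)\le\|Ge\|^2+L\|y\|^2+\Big(\lambda+\frac{\lambda^2}{2\tau}\Big)\|\widehat w_{S^c}\|_1 .
$$
We have $\lambda+\lambda^2/(2\tau)\le2\sqrt L\lambda=4L\tau$. So the indices outside $S$ contribute at most $4L\sum_{i\notin S}\min\{x_i^2,\tau|x_i|\}$ to the last two terms. This is bounded by the minimum in the statement.

If $i\in S$ and $y_i\ne0$, then $|x_i|<\tau\le\beta/2$. Hence $\beta/2\le|e_i|+(\beta-|w_i^\star|)_+$, and
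$$
Ly_i^2\le\lambda^2/4\le\mu(\beta/2)^2\le2\mu e_i^2+2\mu(\beta-|w_i^\star|)_+^2 .
$$
Summing gives $L\|y_S\|^2\le2\|Ge\|^2+2\mu\Delta^2$. ∎

## Appendix B. Proof of Lemma 5.1

The construction uses low-degree encodings and curves through test points, as in probabilistically checkable proofs [1]. It also uses smoothness of labels [15] and linear constraints on signed marginals, as in [5]. The additional point here is that every error term is proportional to $\ell(m)$. In this appendix $t$ denotes a field element.

**Tests.** Add variables forced to zero so that the variables are indexed by $\{0,1\}^k$, with $2^k=O(N)$. Add tautologies and repeat literals so that every variable occurs and every clause has three literals. Let $\mathbb F$ be a field of prime order $q$, chosen below. Let $\pi:\mathbb F^k\to\mathbb F$ be the multilinear extension of the unique satisfying assignment. The construction itself does not use $\pi$.

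A *test* consists of three points of $\mathbb F^k$ and a relation on the values $(a_0,a_1,a_2)$ at those points. To each $z\in\mathbb F^k$ we attach $J=O(N)$ tests:

- For each clause, take its three variables. The values must be Boolean and satisfy the clause.
- For $1\le i\le k$ and $b\in\{0,1\}^{k-i}$, take the points $(z_{<i},0,b)$, $(z_{<i},1,b)$ and $(z_{<i},z_i,b)$. The relation is $a_2=(1-z_i)a_0+z_ia_1$.

The function $\pi$ passes every test. Conversely, a function passing the $J$ tests of $z$ agrees with $\pi$ on $\{0,1\}^k$, by uniqueness. By induction on $i$, it also agrees with $\pi$ at $z$.

**The affine space.** Let $V$ consist of all $v=(z,j,u,u')$ with $z,u,u'\in\mathbb F^k$ and $1\le j\le J$. Define the curve
$$
\gamma_v(t)=\Gamma_{z,j}(t)+t(t-1)(t-2)(u+tu'),
$$
where $\Gamma_{z,j}$ has degree at most two and visits the points of test $j$ at $t=0,1,2$. Let $\Sigma_v$ be the set of univariate polynomials $f$ of degree at most $4k$ for which $(f(0),f(1),f(2))$ satisfies that test. Put $f_v^\star=\pi\circ\gamma_v$.

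The equations of $\mathcal H$ say that each $m_v$ has total mass one and that, for all $t,t',a,a'\in\mathbb F$, the marginal
$$
\sum_{f\in\Sigma_v:\ f(t)=a,\ f(t')=a'}m_v(f)
$$
depends only on $a$, $a'$ and the points $y=\gamma_v(t)$, $y'=\gamma_v(t')$. Denote it by $M_{y,y'}(a,a')$, and put $M_y(a)=M_{y,y}(a,a)$. For $m^\star$ this marginal is $[\pi(y)=a,\ \pi(y')=a']$, which proves (1).

**Good pairs.** Fix $m\in\mathcal H$, and set
$$
\vartheta=\eta/5,\qquad \mathbb F'=\mathbb F\setminus\{0,1,2\},\qquad \rho=\frac{4k}{q-3}\le1,\qquad \overline\ell=\frac{\ell(m)}{|V|}.
$$
Two distinct labels agree at a uniform $t\in\mathbb F'$ with probability at most $\rho$. Call $(v,t)\in V\times\mathbb F'$ *good* if both of the following hold.

- **(G1)** In each fiber $\{f\in\Sigma_v:f(t)=a\}$, the sum of $|m_v(f)|$, with one largest term removed, is at most $\vartheta$.
- **(G2)** No $f\ne f_v^\star$ with $|m_v(f)|\ge\vartheta$ satisfies $f(t)=f_v^\star(t)$.

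Let $X=\sum_{f\ne f'}|m_v(f)m_v(f')|\,[f(t)=f'(t)]$, summed over ordered pairs. A fiber with total absolute mass $A$ and largest term $A_1$ contributes at least $A(A-A_1)$ to $X$. So the failure of (G1) implies $X>\vartheta^2$. Since $|m_v(f_v^\star)|\le1+\ell_v$, we have $\mathbb E_tX\le\rho(2\ell_v+3\ell_v^2)$. Thus (G1) fails with probability at most
$$
\min\Big\{1,\ \frac{\rho(2\ell_v+3\ell_v^2)}{\vartheta^2}\Big\}\le\frac{2\rho\ell_v}{\vartheta^2}+\frac{\sqrt{3\rho}\,\ell_v}{\vartheta}.
$$
At most $\ell_v/\vartheta$ labels are relevant to (G2), so it fails with probability at most $\rho\ell_v/\vartheta$. Altogether,
$$
\Pr_t\{(v,t)\text{ is not good}\}\le\rho'\ell_v,\qquad \rho'=5\sqrt\rho/\vartheta^2. \tag{B.1}
$$

**Large marginals determine a function.** Suppose $|M_y(a)|\ge4\vartheta$. Define a partial function $\chi=\chi_{y,a}$ by setting $\chi(y')=a'$ when $a'$ is the only value with $|M_{y,y'}(a,a')|>\vartheta$.

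Let $(v,t)$ be good with $\gamma_v(t)=y$. By (G1), the fiber over $a$ has a *dominant* label $f$ with $|m_v(f)|\ge3\vartheta$, and its other labels have total absolute mass at most $\vartheta$. For any $t'\in\mathbb F$, the marginal $M_{y,\gamma_v(t')}(a,a')$ therefore has magnitude at least $2\vartheta$ if $a'=f(t')$, and at most $\vartheta$ otherwise. Hence
$$
\chi(\gamma_v(t'))=f(t')\qquad\text{for all }t'\in\mathbb F. \tag{B.2}
$$

**Proof of (2).** Call a point $y$ *suspect* if $|M_y(a)|\ge4\vartheta$ for some $a\ne\pi(y)$. Draw $y,z\in\mathbb F^k$ independently and uniformly, and make the following further choices.

- For each $1\le j\le J$, draw $t_j\in\mathbb F'$ and $u'$ uniformly. Choose $u$ so that $v_j=(z,j,u,u')$ satisfies $\gamma_{v_j}(t_j)=y$. The map $y\mapsto u$ is a bijection. So $v_j$ is uniform among the elements with test index $j$, and is independent of $t_j$.
- Draw a fresh pair $(z_0,j_0)$ and distinct $t_0,t_0'\in\mathbb F'$ uniformly. Choose $(u,u')$ so that $v_0=(z_0,j_0,u,u')$ satisfies $\gamma_{v_0}(t_0)=y$ and $\gamma_{v_0}(t_0')=z$. The map $(y,z)\mapsto(u,u')$ is a bijection. So each of $(v_0,t_0)$ and $(v_0,t_0')$ is uniform on $V\times\mathbb F'$.

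By (B.1), all these $J+2$ pairs are good except with probability at most $(J+2)\rho'\overline\ell$.

Suppose they are all good and $y$ is suspect with value $a$. Applying (B.2) to $v_1,\dots,v_J$ shows that $\chi$ passes all tests of $z$. Hence $\chi(z)=\pi(z)$. The dominant label $f$ over $a$ at $(v_0,t_0)$ differs from $f_{v_0}^\star$, because $f(t_0)=a\ne\pi(y)$. Yet (B.2) gives
$$
f(t_0')=\chi(z)=\pi(z)=f^\star_{v_0}(t_0'),
$$
which contradicts (G2) at $(v_0,t_0')$. So the fraction of suspect points is at most $(J+2)\rho'\overline\ell$.

Now let $v$ be $\eta$-heavy through the label $f$, and let $(v,t)$ be good. Then (G1) gives $|M_{\gamma_v(t)}(f(t))|\ge4\vartheta$, and (G2) gives $f(t)\ne\pi(\gamma_v(t))$. So $\gamma_v(t)$ is suspect. For uniform $(v,t)$, this point is uniform. The fraction of $\eta$-heavy elements is therefore at most $(J+3)\rho'\overline\ell$.

Choose the prime $q=O(kJ^2)$ large enough that $(J+3)\rho'\le\delta$. This proves (2). There are at most $Jq^{7k+1}=N^{O(\log N)}$ unknowns, and the equations can be listed in time $N^{O(\log N)}$.

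**Proof of (3).** Given labels $f_v$, let $\widetilde\pi(y)$ be a most frequent value of $f_v(t)$ among the pairs $(v,t)\in V\times\mathbb F'$ with $\gamma_v(t)=y$. Every $y$ has equally many such pairs. If at most $1/20$ of the labels are wrong, then $\widetilde\pi$ differs from $\pi$ on at most $1/10$ of $\mathbb F^k$.

We finish by standard decoding along lines [13]. Fix $x\in\{0,1\}^k$. For a uniform direction $u$, each point $x+tu$ with $t\ne0$ is uniform. By Markov's inequality, for at least $3/5$ of the directions, $\widetilde\pi$ is wrong at no more than a quarter of these points. For such $u$, the polynomial $t\mapsto\pi(x+tu)$ is the unique nearest one of degree at most $k$, since $k<(q-1)/2$.

For every $u$, find a nearest polynomial by exhaustive search, and take the majority of their values at $t=0$. This returns $\pi(x)$. The total time is $N^{O(\log N)}$. ∎
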